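# Learning recommendations under abandonment risks: The cost of irreversible transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform serves users drawn independently from $M$ unknown types. Each type is a time-homogeneous absorbing Markov decision process with observed states, finite feedback, $A$ actions, and abandonment probability at least $\gamma$ per step. We ask how many users it takes to learn a policy within $\varepsilon$ of the Bayes-optimal one, with no similarity or separation assumption on the types. When the state is a patience value with $L$ levels, $A^{O(L)}\mathrm{poly}(M,1/\gamma,1/\varepsilon)$ users suffice, where the degree of the polynomial is an absolute constant. A second algorithm uses $\tilde O(A^L)$ users when the other parameters are fixed. For $M\ge L$ and small $\varepsilon$, $\Omega(A^L)$ users are necessary. These results extend to every transition graph, with $L$ counting the states on a longest simple path from the initial state and with a further factor polynomial in the size of the graph and the number of such paths. In the patience model, each level with a known win-back action of fixed success probability lowers the optimal exponent of $A$ by exactly one. The bounds count users, not computation, and assume that a user can be served until she leaves.

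*Keywords:* Recommendation; User abandonment; Latent Markov decision processes; Sample complexity

## 1. Introduction

Consider a platform whose users gain or lose patience with each recommendation and may leave at any time. No user stays long enough to reveal her own parameters, so the platform must learn from the population.

Wang, Xie, Wang and Lui [1] model each user as an absorbing Markov decision process (MDP) on patience levels $0,\dots,S$, and transfer data between similar users. Their guarantee needs a homophily condition: behavior at one state–action pair must control behavior at all others. Its accuracy also depends on how often each individual visits that pair, which abandonment limits however many users arrive. This leaves the basic question unanswered: *how many users does a platform need when it cannot tell which users are similar?*

Some loss against each user's own optimal policy is unavoidable. If each of two types leaves at once on receiving the other's preferred item, no amount of past data helps with the first choice. We therefore compete with the *Bayes-optimal* policy, which knows the population and adapts to the current user's feedback.

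Let $H=\lceil\gamma^{-1}\ln(2/(\gamma\varepsilon))\rceil$ be the effective lifetime, and let $L=S+1$. For the patience model with $M$ types and failure probability $1/3$, we prove that the minimax number of users $N$ satisfies

$$\tfrac13A^{L}-1\;\le\;N\;\le\;A^{L}\cdot\min\{A,H+1\}^{O(L)}\cdot\mathrm{poly}(M,H,1/\varepsilon,\ln A).\tag{1}$$

The lower bound assumes $M\ge L$ and $\varepsilon\le(1-\gamma)^L/(2L)$. Taking $A$ in the minimum shows that the number of types, the lifetime and the accuracy enter only through a fixed polynomial. Taking $H+1$ shows that the exponent of $A$ is exactly $L$. In our general theorems, $L-1$ counts the transitions that the platform has no guaranteed way to undo.

**Example 1.** A newsletter has three patience levels, a thousand user types and $A$ items. Fix $\gamma$ and a small $\varepsilon$. Then $\tilde\Theta(A^3)$ users are necessary and sufficient. If a coupon is known to lift every type from level 0 to level 1 with a fixed probability, the answer is $\tilde\Theta(A^2)$. If it also works at level 1, the answer is $\tilde\Theta(A)$.

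Our algorithms never identify a user's type. On $M$ types, the likelihoods of histories obey many linear relations, and a candidate model predicts well if it obeys them too. A relation can be checked by measuring its mean square, which takes two runs on one user. Although a user cannot be restarted, two runs can be interleaved so that each irreversible transition is made only once. The main difficulty is that the time of such a transition is unpredictable.

Our contributions are: (a) a framework that reduces learning to checking these relations; (b) an algorithm whose cost is a fixed polynomial in the lifetime; (c) an algorithm with the optimal exponent of $A$, together with the matching lower bound.

Section 2 reviews related works and Section 3 gives the model. Section 4 presents the framework, Section 5 the two algorithms, and Section 6 the lower bound. Section 7 concludes. Proofs are in Appendix A.

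## 2. Related works

Abandonment has been studied through thresholds [2] and bandits [3]. Ben-Porat et al. [4] introduced departing bandits with hidden types. Their learning guarantees cover one type, or two types with two actions.

Our population is a latent MDP. Kwon et al. [5] proved a lower bound exponential in $M$, and our hard instance adapts their hidden action sequence to abandonment. Without structural assumptions, Kwon et al. [6] gave an upper bound whose exponent is linear in $M$. For a single state, the bound of [7] is $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min(M,H)}$. Polynomial bounds are known under conditions such as separation [8–10]. Our exponents depend on neither $M$ nor $H$, and we need no separation. Those works impose a hard horizon, whereas we may serve a surviving user for about $2H$ steps, so our theorems do not cover their protocol.

Several of our tools are borrowed. Growing a pool of policies on which plausible models disagree follows [6]. Barycentric spanners are due to Awerbuch and Kleinberg [11], and spanning sets of histories were used to learn hidden Markov models from conditional queries in [12,13]. Certifying a finite mixture by a vanishing square is classical [14,15]. Lemma 1 is Yatracos's estimator [16]. Our two decompositions adapt first-entrance trees [17,18] and loop erasure [19]. We use them to make the square measurable within one lifetime, at the costs shown in (1).

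## 3. Model and problem formulation

### 3.1. Modeling user behavior

There is a finite set $\mathcal S$ of non-absorbing states, with initial state $s_{\rm in}$. There are $A\ge2$ actions and $K\ge2$ feedback values. Feedback $b$ to action $a$ in state $s$ earns a known reward $r(s,a,b)\in[0,1]$ and moves the user to a known state $\nu(s,b)$. User-dependent rewards with finitely many values can be made part of the feedback.

A *type* $\theta$ gives feedback $b$ with probability $p_\theta(b|s,a)$, where $\sum_bp_\theta(b|s,a)\le1-\gamma$ for a known $\gamma\in(0,1)$. Otherwise the user abandons, and nothing more is earned. A *population* $Q$ is a distribution on at most $M$ types, and $Q[F]$ is the mean of a function $F$ of the type.

The *patience chain* of [1] has $\mathcal S=\{0,\dots,S\}$, $s_{\rm in}=S$, $b=\pm1$, and $\nu(s,b)=s+b$ truncated to $\mathcal S$.

A *step* is a triple $e=(s,a,b)$. A *history* is a sequence of consecutive steps from $s_{\rm in}$. For any sequence $h$ of steps, let
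$$\varphi_h(\theta)=\prod_{(s,a,b)\in h}p_\theta(b|s,a).$$
A *policy* $\pi$ maps histories to actions, and $h\sim\pi$ means that the actions in $h$ follow $\pi$. Randomized policies are mixtures of these. The value of $\pi$ is
$$V^\pi(Q)=\sum_{h\sim\pi,\;h\neq\emptyset}r(\text{last step of }h)\,Q[\varphi_h].$$

### 3.2. Win-back actions and depth

The platform may know how to undo some transitions. We describe this by a known reflexive and transitive relation $v\rightsquigarrow u$ on $\mathcal S$. Each related pair has a known *win-back* procedure of at most $|\mathcal S|$ steps, which is empty if $v=u$. A population is *admissible* if each procedure takes each of its types from $v$ to $u$ with probability at least a known $\rho>0$. The *trivial relation* (equality, with $\rho=1$) imposes no restriction.

**Definition 1.** A *route* is a sequence $(u_0,v_0,b_1,u_1,v_1,\dots,b_k,u_k,v_k)$ such that
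$$u_0=s_{\rm in},\qquad v_i\rightsquigarrow u_i,\qquad u_i=\nu(v_{i-1},b_i),\qquad u_i\not\rightsquigarrow u_j\ \text{ for } j<i.$$
The *depth* $L$ is the largest possible $k+1$, and $W$ is the number of routes.

The $u_i$ are distinct, so $L\le|\mathcal S|$. A *skeleton* $\kappa$ is a route together with actions $a_1,\dots,a_k$. Its steps are $e_i=(v_{i-1},a_i,b_i)$, and $\varphi_\kappa=\prod_i\varphi_{e_i}$. Let $\varrho(\theta)$ be the product of the success probabilities of the $k+1$ win-backs from $v_i$ to $u_i$. On admissible populations, $\rho^L\le\varrho\le1$.

A *decomposition* of a history along $\kappa$ is an expression
$$h=\ell_0e_1\ell_1\cdots e_k\ell_k,$$
where the possibly empty *segment* $\ell_i$ leads from $u_i$ to $v_i$. Given a decomposition, put $\psi_h=\prod_i\varphi_{\ell_i}$, so that $\varphi_h=\varphi_\kappa\psi_h$.

In the patience chain, call the levels in $\mathcal I\subseteq\{0,\dots,S-1\}$ *protected* if action 0 is known to raise every type's patience there with probability at least $\rho_0\in(0,1-\gamma]$. Then $v\rightsquigarrow u$ when $v\le u$ and $v,\dots,u-1\in\mathcal I$. We may take $\rho=\rho_0^{\,n}$, where $n$ is the length of the longest run of protected levels.

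**Proposition 1.** *Under the trivial relation, $L$ is the largest number of states on a simple path from $s_{\rm in}$, and $W\le K^L$. In the patience chain with protected set $\mathcal I$, $L=S+1-|\mathcal I|$ and $W=S+1$.*

### 3.3. The learning problem

**Problem 1.** Users have independent hidden types drawn from an unknown admissible population $P$. Each starts in $s_{\rm in}$ and can be served until she abandons. Given $M$ and $\varepsilon,\delta\in(0,1)$, use few users to output a policy $\hat\pi$ such that $V^{\hat\pi}(P)\ge\sup_\pi V^\pi(P)-\varepsilon$ with probability at least $1-\delta$.

From now on, histories have length at most $H=\lceil\gamma^{-1}\ln(2/(\gamma\varepsilon))\rceil$. The symbol $\mathrm{poly}$ denotes a fixed polynomial in $M,K,|\mathcal S|,W,H,1/\varepsilon$ and $\ln(A/\delta)$. Constants in $O(\cdot)$ are absolute. We measure prediction error by
$$d_\pi(P,Q)=\sum_{h\sim\pi}\big|P[\varphi_h]-Q[\varphi_h]\big|.$$

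## 4. General algorithmic framework

### 4.1. Algorithmic framework design

The framework keeps a pool $\Pi$ of policies. A `Transfer` oracle serves fresh users with combinations of these policies and returns a set of plausible populations.

**Algorithm 1.** Start with one arbitrary policy in $\Pi$. Repeat for at most $J$ rounds:

1. Set $\mathcal C\leftarrow$ `Transfer`$(\Pi)$.
2. If $d_\pi(Q,Q')>\varepsilon/4$ for some $\pi$ and some $Q,Q'\in\mathcal C$, add $\pi$ to $\Pi$.
3. Otherwise, pick any $Q\in\mathcal C$ and return an optimal $H$-step policy for $Q$.

If $\mathcal C$ is empty or the rounds run out, return any policy.

### 4.2. General theoretical analysis framework

**Definition 2.** A *feature scheme* is a partition of the histories into at most $\Gamma$ *groups*, with $\emptyset$ in a group of its own, and a map $X$ from histories to $\mathbb R^D$. We require $\sum_{h\in g,\,h\sim\pi}|X_i(h)|\le1$ for every group $g$, policy $\pi$ and coordinate $i$. The map may depend on $P$ but not on the pool.

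A *signed sum* for $(g,\pi)$ is a formal sum $f=\sum_{h\in g,\,h\sim\pi}\sigma(h)[h]$ with $\sigma(h)\in\{-1,0,1\}$. We extend $X$, $\varphi$ and $\psi$ linearly to signed sums. Fix $\lambda\in(0,1]$.

**Definition 3.** A policy $\pi$ is *covered* by $\Pi$ if, for each group $g$, there are signed sums $f_1,\dots,f_D$ for $g$ and policies in $\Pi$, and vectors $\beta(h)\in\mathbb R^D$ for $h\in g$ with $h\sim\pi$, such that
$$\sum_h\|\beta(h)\|_1\le2D,\qquad\Big\|X(h)-\sum_i\beta_i(h)X(f_i)\Big\|_1\le\lambda\|\beta(h)\|_1.\tag{2}$$
An oracle is *$\delta'$-sound* if, for every pool, the following holds with probability at least $1-\delta'$: $P\in\mathcal C$, and $d_\pi(P,Q)\le\varepsilon/8$ for all $Q\in\mathcal C$ and all covered $\pi$.

We always represent $\emptyset$ by itself, with $f_1=[\emptyset]$ and $\beta(\emptyset)=(1,0,\dots,0)$. Put $\omega(he)=\|\beta(h)\|_1+\|\beta(he)\|_1$. A history has at most $K$ one-step extensions under $\pi$, so
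$$\sum_{he\sim\pi}\omega(he)\le2(K+1)\Gamma D\le3K\Gamma D.\tag{3}$$

**Theorem 1.** *Let $J=1+\lfloor\Gamma D\log_2(\sqrt D/\lambda)\rfloor$. With a $(\delta/J)$-sound oracle, Algorithm 1 solves Problem 1. On the same success event, its final population $Q$ satisfies $d_\pi(P,Q)\le\varepsilon/4$ for every $\pi$.*

Two lemmas help to build sound oracles. An *experiment* is a randomized rule that serves one user for at most $2H+|\mathcal S|^2$ steps and reports a value in a finite set.

**Lemma 1.** *Given $n$ experiments and $\eta,\delta'\in(0,1)$, run each on*
$$O\Big(\eta^{-2}M|\mathcal S|AK\,\ln\frac{nMK|\mathcal S|H}{\eta\delta'}\Big)$$
*users. One can then find a population $\hat P$, not necessarily admissible, such that with probability at least $1-\delta'$ the report laws under $\hat P$ and $P$ are within $\eta$ in $\ell_1$ for all $n$ experiments.*

**Lemma 2.** *Let $\tilde\varphi_h$, for $h\sim\pi$, be functions of the type with $\tilde\varphi_\emptyset=1$. Put $R_{he}=\varphi_e\tilde\varphi_h-\tilde\varphi_{he}$ and $\mathcal R(Q)=\sum_{he\sim\pi}Q[|R_{he}|]$. Then*
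$$d_\pi(P,Q)\le H\big(\mathcal R(P)+\mathcal R(Q)\big)+\sum_{h\sim\pi}\big|P[\tilde\varphi_h]-Q[\tilde\varphi_h]\big|.$$

Lemma 2 says that one-step errors add up rather than multiply. An oracle's main task is therefore to bound $Q[|R_{he}|]$.

## 5. Two transfer algorithms

### 5.1. The `FirstVisit` algorithm

Guessing the exact times of the skeleton steps would cost a factor $H^{L-1}$. We instead choose skeleton steps whose waiting times are geometric, and need only their orders of magnitude.

**Decomposition.** Let $v$ be the last state of $h$. Among the states $u$ visited by $h$ with $v\rightsquigarrow u$, take the one visited first. The part of $h$ after that first visit is the last segment. If $u=s_{\rm in}$, stop. Otherwise, the step making that visit is the last skeleton step, and we repeat on the part of $h$ before it.

Let $n_i$ count the plays of $a_i$ in $v_{i-1}$, up to and including $e_i$, and let $j_i=\lfloor\log_2n_i\rfloor$. The *class* of $h$ is $c=(|h|,\kappa,j_1,\dots,j_k)$. We identify a class with its set of histories. Define the following functions of the type:
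$$z_i=2^{j_i}\varphi_{e_i},\qquad U_c=\prod_iz_i,\qquad E_c=\prod_iz_i\exp(1-z_i),\qquad\psi'_h=2^{-\sum_ij_i}\psi_h.$$
Thus $\varphi_h=U_c\psi'_h$ for $h\in c$.

**Splicing two runs.** For a class $c$ of length $t$, the experiment `Splice`$(c,\pi,\pi')$ makes a *real run* of $\pi$ and a *shadow run* of $\pi'$ on one user. Each policy sees only its own transcript. Draw independent uniform integers $n'_i\in[2^{j_i},2^{j_i+1})$. For $i=0,\dots,k$:

1. Advance the real run to its first visit to $u_i$, and suspend it.
2. If $i<k$, advance the shadow run until it is about to play $a_{i+1}$ in $v_i$ for the $n'_{i+1}$-th time. Write $e_{i+1}$ on its transcript *without playing it*. If $i=k$, advance the shadow run to length $t$ and require it to end in $v_k$.
3. Apply the win-back from $v_i$ to $u_i$.

Then complete the real run to length $t$. Abort if the user leaves, an instruction fails, or a transcript would exceed length $t$. Report the transcripts $(h,h')$ if both lie in $c$ and the unplayed steps are exactly the skeleton steps of $h'$. Otherwise abort.

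**Lemma 3.** *The rule above decomposes every history along a skeleton. Moreover, with $G=W(12A)^L$, the following hold for every type.*

1. *For every policy $\pi$, $\sum_{h\in c,\,h\sim\pi}\varphi_h\le E_c$ and $\sum_{h\in c,\,h\sim\pi}\psi'_h\le1$.*
2. *$U_cE_c\le2^L$, and the sum of $E_c^{1/4}$ over the classes of any one length is at most $G$.*
3. *`Splice`$(c,\pi,\pi')$ reports a pair $h\sim\pi$, $h'\sim\pi'$ in $c$ with probability $\varrho\,\varphi_h\psi'_{h'}$.*

Fix $\tau\in(0,1)$. Call $c$ *typical* for a population if $E_c\ge\tau$ on one of its types. By Lemma 3, for each population, length and policy,
$$\#\{\text{typical classes}\}\le MG\tau^{-1/4},\qquad\Pr(\text{atypical class})\le G\tau^{3/4}.\tag{4}$$
Neither bound involves $H$.

**Algorithm 2** (`FirstVisit`). The parameters $\tau$ and $\eta$ are set in Appendix A.5.

1. Let $\Pi^+$ contain each pool policy and all its variants in which the action at one fixed time $t\le H$ is replaced by a fixed action.
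2. Apply Lemma 1 to the $H$-step runs of the policies in $\Pi^+$, obtaining $\hat P_1$.
3. Apply Lemma 1 to `Splice`$(c,\pi,\pi')$ for all $\pi,\pi'\in\Pi^+$ and all $c$ typical for $\hat P_1$, obtaining $\hat P_2$.
4. Return all admissible $Q$ whose report laws are within $\eta$ in $\ell_1$ of those of $\hat P_1$ in step 2 and of $\hat P_2$ in step 3.

**Theoretical guarantee.**

**Theorem 2.** *Algorithm 1 with `FirstVisit` solves Problem 1 using $(A/\rho)^{O(L)}\cdot\mathrm{poly}$ users.*

In particular, under the trivial relation the cost is polynomial whenever $(AK)^L$ is, however many types there are and however long users stay.

### 5.2. The `LoopErase` algorithm

To obtain the exact exponent of $A$, we use the same linear relations for all choices of skeleton actions. In this subsection $\psi_h$ refers to a different decomposition.

**Decomposition.** The empty history is one empty segment. Suppose $h$ is decomposed along $\kappa$, and the next step $e$ leads to $v$.

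- If $v\rightsquigarrow u_j$ for some $j$, take the least such $j$. Merge $\ell_je_{j+1}\cdots e_k\ell_ke$ into one segment, and set $w=(e_{j+1},\dots,e_k,e)$.
- Otherwise, append $e$ to the skeleton, start an empty segment at $v$, and let $w$ be empty.

Both cases preserve Definition 1. The new skeleton $\kappa'$ satisfies
$$\varphi_\kappa\varphi_e=\varphi_{\kappa'}\varphi_w,\qquad\psi_{he}=\varphi_w\psi_h.\tag{5}$$
The *shape* of $h$ consists of its route and segment lengths, without the actions. There are at most $\Gamma=W(H+1)^L$ shapes. The shape $c'$ of $he$ is determined by $e$ and the shape $c$ of $h$.

**Probes.** A *probe* along a route is a procedure with $k+1$ parts. Part $i$ starts in $u_i$ and aborts unless it ends in $v_i$. The output lies in $[-1,1]$ and is zero after an abort. We identify a probe with its mean $F(\theta)$, computed as if the user were placed in $u_i$ before part $i$.

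A signed sum $f$ for a shape $c$ and a policy $\pi$ gives the probe $\psi_f$. Part $i$ follows $\pi$ for $|\ell_i|$ steps. If $i<k$, it then writes an unplayed step on the transcript, with $\pi$'s own action and feedback $b_{i+1}$. The output is $\sigma(h)$ if the final transcript $h$ has shape $c$, and zero otherwise. Each such $h\sim\pi$ appears with probability $\psi_h$, so these probabilities sum to at most one.

With $c'$ and $w$ as above, $\varphi_w\psi_f$ is a probe along the route of $c'$. In the merging case, join parts $j,\dots,k$ by actually playing $e_{j+1},\dots,e_k$ between them, and then play $e$. Abort on any wrong feedback, and keep these steps off the transcript. In the other case, add an empty part.

For a skeleton $\kappa$ and probes $F,F'$ along its route, one user gives an unbiased sample in $[-1,1]$ of either of
$$P[\varphi_\kappa F],\qquad P[\varphi_\kappa\varrho FF'].\tag{6}$$
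For the first, alternate the parts of $F$ with the steps of $\kappa$. For the second, at stage $i$ run part $i$ of $F$, the win-back, part $i$ of $F'$, and then $e_{i+1}$ if $i<k$. Output the product of the probe outputs, or zero after any failure. Given the type, different plays have independent responses, which gives (6).

**Algorithm 3** (`LoopErase`). Set $\sqrt\eta=\varepsilon\rho^L/(200HK\Gamma M^2)$.

1. For every shape, every skeleton on its route and every pair of pool policies, form the second experiment in (6). Let it report both transcripts when it succeeds. Apply Lemma 1 to obtain $\hat P$.
2. For each shape, choose signed sums $g_1,\dots,g_M$ of pool policies such that every such signed sum $f$ satisfies $\psi_f=\sum_l\chi_l\psi_{g_l}$ on the types of $\hat P$, with $|\chi_l|\le1$. A basis of maximum volume, padded with zeros, has this property by Cramer's rule. For the empty shape take $g_1=[\emptyset]$.
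3. For every shape $c$ of length below $H$, skeleton $\kappa$ on its route and next step $e$, take the $2M$ probes $\varphi_w\psi_{g_l}$ and $\psi_{g'_l}$, where the $g'_l$ belong to $c'$. Estimate all their moments (6) along $\kappa'$ to within $\eta/2$ by sample means.
4. Return all admissible $Q$ whose moments are within $\eta/2$ of these estimates.

**Theoretical guarantee.**

**Theorem 3.** *Algorithm 1 with `LoopErase` solves Problem 1 using $A^L\cdot((H+1)/\rho)^{O(L)}\cdot\mathrm{poly}$ users.*

Step 1 enumerates $L-1$ actions and pays one more factor $A$ to fit a population. Step 3 enumerates $L$ actions but estimates only scalar means. Keeping these steps separate gives the exponent $L$.

## 6. Lower bound

**Theorem 4.** *Let $M\ge L$, $\delta\le1/3$ and $\varepsilon\le(1-\gamma)^{|\mathcal S|}/(2L)$. In each setting below, there is a reward function for which any algorithm that solves Problem 1 with a budget of $N$ users satisfies the stated bound.*

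1. *For any transition map $\nu$ with the trivial relation, $N\ge A^L/3-1$.*
2. *For the patience chain with any protected set, $N\ge(A-1)^L/3-1$.*

Theorems 3 and 4 show that the optimal exponent of $A$ is $L$ in both settings. Together with Theorem 2 and Proposition 1, they give (1). The accuracy condition is mild for long-lived users: if $\gamma\le1/(2|\mathcal S|)$, then $\varepsilon\le1/(4L)$ suffices.

## 7. Conclusion

For a population of finitely many types, learning under abandonment needs neither homophily nor separation. In the patience model, the cost is $A^{\Theta(L)}$ up to a fixed polynomial in the other parameters, under the conditions of Theorem 4 and with no protected levels. The exact exponent of $A$ is $L$, and each protected level removes one factor of $A$.

The two upper bounds come from different algorithms, and we do not know whether the factor $\min\{A,H+1\}^{O(L)}$ in (1) can be removed. We have not optimized the polynomial degrees or the dependence on $\rho$, and we make no claim of computational efficiency.

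## Appendix A. Proofs

### A.1. Proof of Proposition 1

Under the trivial relation, routes are simple paths from $s_{\rm in}$ labeled by feedback. There are at most $\sum_{k<L}K^k\le K^L$ of them.

In the patience chain, join each $s\in\mathcal I$ to $s+1$. This splits the levels into $S+1-|\mathcal I|$ intervals, which we call *blocks* and number from the top, starting at 0. Each level is related to the top of its own block and to no level of another block. By induction, $u_i$ is the top of block $i$. For $i<k$, $v_i$ is its bottom and $b_{i+1}=-1$. A route is therefore determined by $v_k$, which can be any level. ∎

### A.2. Proof of Theorem 1

For a group $g$, consider the vectors $X(f)$, where $f$ is a signed sum for $g$ and a pool policy, together with $\lambda$ times the $D$ unit vectors. Let $\mathrm{Vol}_g(\Pi)$ be the largest absolute determinant of $D$ of these vectors. It is nondecreasing in $\Pi$. By Hadamard's inequality it lies in $[\lambda^D,D^{D/2}]$.

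Suppose adding $\pi$ at most doubles every $\mathrm{Vol}_g$. Fix $g$, take a maximizing basis for $\Pi$, and let $\beta(h)$ be the coordinates of $X(h)$ in that basis. Cramer's rule, applied to the signed sum with $\sigma(h)=\operatorname{sign}\beta_i(h)$, gives $\sum_h|\beta_i(h)|\le2$. Let $f_i$ be the signed sum giving the $i$-th basis vector, or zero if that vector is a scaled unit vector. Then (2) holds, so $\pi$ is covered.

With probability at least $1-\delta$, all oracle calls succeed. Then covered policies satisfy $d_\pi(Q,Q')\le\varepsilon/4$ on $\mathcal C$, so every added policy more than doubles some volume. This happens at most $J-1$ times. The algorithm therefore reaches step 3, and $P\in\mathcal C$ gives $d_\pi(P,Q)\le\varepsilon/4$ for all $\pi$.

The returned policy loses at most $2\cdot\varepsilon/4$ in the first $H$ steps. Later steps are worth at most $\sum_{t>H}(1-\gamma)^t\le\varepsilon/2$. ∎

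### A.3. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\xi=\eta/\big(10(K(2H+|\mathcal S|^2)+M)\big)$. Let $\mathcal N$ consist of the populations whose feedback probabilities and first $M-1$ weights are multiples of $\xi$. Then $\ln|\mathcal N|\le M(|\mathcal S|AK+1)\ln(1+1/\xi)$. Round these parameters of $P$ down to obtain $P^\circ\in\mathcal N$. A stepwise coupling shows that $P^\circ$ and $P$ are within $\eta/10$ in total variation on every experiment.

For each experiment and each pair $Q_1,Q_2\in\mathcal N$, consider the event consisting of reports more likely under $Q_1$ than under $Q_2$. By Hoeffding's inequality, with probability at least $1-\delta'$ all these events have empirical frequency within $\eta/10$ of their true probability.

Choose $\hat P\in\mathcal N$ to minimize the largest discrepancy from these frequencies. That discrepancy is at most $2\eta/10$ for $P^\circ$, and hence for $\hat P$. The event for the pair $(\hat P,P^\circ)$ bounds their total variation distance by $4\eta/10$. So $\hat P$ and $P$ are within $\eta/2$ in total variation, or $\eta$ in $\ell_1$. ∎

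*Lemma 2.* We have $\varphi_{he}-\tilde\varphi_{he}=\varphi_e(\varphi_h-\tilde\varphi_h)+R_{he}$. The factors $\varphi_e$ sum to at most one over the extensions of $h$ under $\pi$. Induction on $t$ gives
$$\sum_{h\sim\pi,\;|h|=t}Q[|\varphi_h-\tilde\varphi_h|]\le\sum_{he\sim\pi,\;|he|\le t}Q[|R_{he}|]\le\mathcal R(Q).$$
The same holds for $P$. Sum over $t=1,\dots,H$ and use the triangle inequality. ∎

### A.4. Proof of Lemma 3

By construction, $u_0,\dots,u_k$ are first visited in this order, and $v_i\not\rightsquigarrow u_j$ for $j<i$. Transitivity gives $u_i\not\rightsquigarrow u_j$, so we obtain a route. Since $v_j\rightsquigarrow u_j$, the $v_i$ are distinct. Since $v_i\rightsquigarrow v_i$, the state $v_i$ is not visited before $\ell_i$ begins.

*Part 3.* Fix $h\sim\pi$ and $h'\sim\pi'$ in $c$. The experiment reports $(h,h')$ exactly when all of the following occur:

- each $n'_i$ equals the count $n_i$ of $h'$;
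- the real run receives the responses in $h$;
- the shadow run receives the responses in the segments of $h'$;
- all win-backs succeed.

The corresponding factors are $2^{-\sum_ij_i}$, $\varphi_h$, $\psi_{h'}$ and $\varrho$.

*Part 1.* Imagine the shadow run alone, with the user placed in $u_i$ before each segment. The $\psi'_h$ are probabilities of disjoint events in this run, so they sum to at most one.

For the other bound, give each state–action pair an independent i.i.d. list of responses, including abandonment. Its $n$-th play reads the $n$-th entry. The step $e_i$ makes the first visit to $u_i$. So, on a history in $c$, the first entry $b_i$ in the list of $(v_{i-1},a_i)$ has index in $[2^{j_i},2^{j_i+1})$. This has probability at most
$$2^{j_i}\varphi_{e_i}(1-\varphi_{e_i})^{2^{j_i}-1}\le z_i\exp(1-z_i).$$
The $k$ lists are distinct, so these bounds multiply.

*Part 2.* The first claim follows from $z^2\exp(1-z)\le4\exp(-1)<2$.

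For the second, sum $(z\exp(1-z))^{1/4}$ over $z=2^jp$, $j\ge0$, for a fixed $p\in[0,1]$. The terms with $z\le1$ total at most $\exp(1/4)/(1-2^{-1/4})<9$. The function decreases for $z\ge1$, so the other terms total at most $\sum_{i\ge0}(2^i\exp(1-2^i))^{1/4}<3$. Each of the at most $WA^{L-1}$ skeletons therefore contributes at most $12^k$. ∎

### A.5. Proof of Theorem 2

*Parameters.* Group histories by length and last state. Set
$$\Gamma=(H+1)|\mathcal S|,\qquad\tau=\Big(\frac{\varepsilon}{576HK^2\Gamma AM^2G^2}\Big)^2,\qquad D=\big\lceil(AK+1)M^2G\tau^{-1/4}\big\rceil,$$
$$\lambda=\eta=\frac13\Big(\frac\rho2\Big)^Ly^3,\qquad\text{where } y=\frac{\varepsilon}{416HK\Gamma D^2}.$$

Let $\theta_1,\dots,\theta_M$ be the types of $P$, repeated if necessary. For $h$ of length $t$ ending in $s$, the vector $X(h)$ has two kinds of coordinates:

- $\varphi_h(\theta_m)\mathbb 1\{h\in c\}$, for each $m$ and each $P$-typical class $c$ of length $t$;
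- if $t<H$, $\varphi_{he}(\theta_m)\mathbb 1\{he\in c\}$, for each $m$, each step $e$ from $s$, and each $P$-typical class $c$ of length $t+1$.

By (4) there are at most $D$ coordinates, and we pad with zeros. Distinct histories of one length under one policy are disjoint events, so this is a feature scheme.

Run both estimates with failure probability $\delta/(2J)$ and assume they succeed. Then $P\in\mathcal C$, and every $Q\in\mathcal C$ is within $2\eta$ of $P$ on every experiment. Fix such a $Q$ and a covered $\pi$. Put $\tilde\varphi_h=\sum_i\beta_i(h)\varphi_{f_i}$.

*Splitting a residual.* Fix $he\sim\pi$ and write $\omega=\omega(he)$. Appending $e$ to every history in one of the signed sums $f_i$ representing $h$ gives a signed sum for a policy in $\Pi^+$. Hence
$$R_{he}=\sum_l\alpha_l\varphi_{g_l},\qquad\sum_l|\alpha_l|=\omega,$$
where each $g_l$ is a signed sum of length $|he|$ for a policy $\pi_l\in\Pi^+$.

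Let $R_c$ retain only the histories in class $c$. Let $R'_c$ be the same expression with $\psi'$ in place of $\varphi$. By Lemma 3, on every type,
$$R_c=U_cR'_c,\qquad|R'_c|\le\omega,\qquad U_c|R_c|\le2^L\omega.$$
Consequently $R_cR'_c\ge0$, and
$$|R_c|^3=U_c|R_c|\cdot R_cR'_c\le2^L\omega\,R_cR'_c.\tag{7}$$

*Classes typical for both $P$ and $\hat P_1$.* The number $\varphi_{he}(\theta_m)\mathbb 1\{he\in c\}$ is a coordinate of both $X(h)$ and $X(he)$. The difference of its two approximations in (2) is $R_c(\theta_m)$. Thus $|R_c(\theta_m)|\le\lambda\omega$, and $P[\varrho R_cR'_c]\le\lambda\omega^2$.

By Lemma 3(3), $Q[\varrho R_cR'_c]$ is the sum over $l,l'$ of $\alpha_l\alpha_{l'}$ times the mean of a $[-1,1]$-valued statistic of `Splice`$(c,\pi_l,\pi_{l'})$. Therefore
$$Q[\varrho R_cR'_c]\le(\lambda+2\eta)\omega^2=3\eta\omega^2.$$
Using $\varrho\ge\rho^L$, (7) and Jensen's inequality,
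$$Q[|R_c|]\le\big(3\eta(2/\rho)^L\big)^{1/3}\omega=y\omega.$$
There are at most $D$ such classes.

*The remaining classes.* Apply (4) to $P$ and to $\hat P_1$. The law of a run of $\pi_l$ under $Q$ is within $2\eta$ and $\eta$ of theirs, respectively. So the remaining classes have total $Q$-probability at most $2G\tau^{3/4}+3\eta$ under each $\pi_l$. Altogether,
$$Q[|R_{he}|]\le\omega\,(Dy+2G\tau^{3/4}+3\eta).$$

*Conclusion.* This bound also holds for $P$, since $P\in\mathcal C$. Step 2 of Algorithm 2 and (2) give $\sum_h|P[\tilde\varphi_h]-Q[\tilde\varphi_h]|\le4\Gamma D\eta$. Lemma 2, (3) and $\eta\le y$ now give
$$d_\pi(P,Q)\le12HK\Gamma DG\tau^{3/4}+26HK\Gamma D^2y.$$
Since $D\le3AKM^2G\tau^{-1/4}$, each term is at most $\varepsilon/16$. So the oracle is sound.

The quantities $G,1/\tau,D,1/\eta$ and $J$ are all at most $(A/\rho)^{O(L)}\mathrm{poly}$. We have $|\Pi^+|\le J(HA+1)$, and each round uses at most $|\Pi^+|+(H+1)D|\Pi^+|^2$ experiments. Lemma 1 and Theorem 1 finish the proof. ∎

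### A.6. Proof of Theorem 3

Use shapes as groups, with $D=M$, $X(h)=(\psi_h(\theta_m))_{m\le M}$ and $\lambda=\sqrt\eta$. This is a feature scheme by the construction of the probes. Allow failure probability $\delta/(2J)$ in each of steps 1 and 3, and assume both succeed. Then $P\in\mathcal C$, and each $Q\in\mathcal C$ matches the step 3 moments of $P$ within $\eta$.

Write $\|F\|_{Q,\kappa}=Q[\varphi_\kappa F^2]^{1/2}$ and $\zeta=(\eta\rho^{-L})^{1/2}$.

*Approximation under $P$.* For a signed sum $f$ of a pool policy, the function $F=\psi_f-\sum_l\chi_l\psi_{g_l}$ vanishes on the types of $\hat P$. Expanding its square and using step 1 gives $P[\varphi_\kappa\varrho F^2]\le(M+1)^2\eta$. Hence $\|F\|_{P,\kappa}\le(M+1)\zeta$ for every skeleton $\kappa$ on the route.

Let $\pi$ be covered. In $\sum_i\beta_i(h)\psi_{f_i}$, replace each $\psi_{f_i}$ by its combination from step 2. This gives $\tilde\psi_h=\sum_l\alpha_l(h)\psi_{g_l}$, with $\tilde\psi_\emptyset=1$. If $\kappa$ is the skeleton of $h$, then (2) yields
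$$\|\alpha(h)\|_1\le M\|\beta(h)\|_1,\qquad\|\psi_h-\tilde\psi_h\|_{P,\kappa}\le\big(\lambda+(M+1)\zeta\big)\|\beta(h)\|_1\le3M\zeta\|\beta(h)\|_1.$$

*Residuals.* Put $\tilde\varphi_h=\varphi_\kappa\tilde\psi_h$. Fix $he\sim\pi$ and write $\omega=\omega(he)$. By (5), $R_{he}=\varphi_{\kappa'}R'$, where
$$R'=\varphi_w\tilde\psi_h-\tilde\psi_{he}=\varphi_w(\tilde\psi_h-\psi_h)+(\psi_{he}-\tilde\psi_{he}).$$
Since $\varphi_{\kappa'}\varphi_w^2\le\varphi_\kappa$, we get $\|R'\|_{P,\kappa'}\le3M\zeta\omega$.

The function $R'$ is a combination of the $2M$ probes in step 3, with coefficients of $\ell_1$-norm at most $M\omega$. So, for $Q\in\mathcal C$,
$$\|R'\|_{Q,\kappa'}^2\le\rho^{-L}Q[\varphi_{\kappa'}\varrho R'^2]\le\rho^{-L}(9\zeta^2+\eta)M^2\omega^2\le10\rho^{-2L}\eta M^2\omega^2.$$
By Cauchy–Schwarz and $\varphi_{\kappa'}\le1$, $Q[|R_{he}|]\le4M\rho^{-L}\sqrt\eta\,\omega$.

*Conclusion.* The first moments in step 3 give $\sum_h|P[\tilde\varphi_h]-Q[\tilde\varphi_h]|\le2\Gamma M^2\eta$. Lemma 2 and (3) yield
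$$d_\pi(P,Q)\le25HK\Gamma M^2\rho^{-L}\sqrt\eta=\varepsilon/8.$$
So the oracle is sound.

The quantities $\Gamma$, $1/\eta$ and $J$ do not depend on $A$, and are at most $((H+1)/\rho)^{O(L)}\mathrm{poly}$. Step 1 has at most $\Gamma A^{L-1}J^2$ experiments, each using $\tilde O(M|\mathcal S|AK/\eta^2)$ users. Step 3 estimates at most $6\Gamma A^LKM^2$ means, each from $\tilde O(1/\eta^2)$ users by Hoeffding's inequality. Theorem 1 finishes the proof. ∎

### A.7. Proof of Theorem 4

*Gates.* We choose states $q_1,\dots,q_L$, called gates, and a set $\mathcal A'$ of actions. An *attempt* is a play of an action from $\mathcal A'$ at a gate. It ends either in abandonment or in one designated passing feedback.

In setting 1, the gates form a longest simple path from $s_{\rm in}$, and $\mathcal A'$ contains all actions. Passing $q_g$ leads to $q_{g+1}$ for $g<L$. The passing feedback at $q_L$ is arbitrary.

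In setting 2, the gates are the bottoms of the blocks of A.1, the passing feedback is $-1$, and $\mathcal A'$ omits action 0. Plays that are not attempts have the same effect on all types:

- Action 0 at a protected level raises patience with probability $1-\gamma$.
- Any other action at a non-gate level lowers patience with probability $1-\gamma$.
- In all remaining cases the user abandons.

The win-back guarantees hold. In both settings, until $q_L$ is passed, the gates are attempted in order and at most once each. Passing $q_L$ earns reward 1, and all other rewards are zero.

*Types.* Fix a key $a^*\in(\mathcal A')^L$ and take equally likely types $j=0,\dots,L-1$. At gate $g<L$, type $j$ accepts action $a$ exactly when
$$g<j,\qquad\text{or}\quad g=j\text{ and }a\ne a^*_g,\qquad\text{or}\quad g>j\text{ and }a=a^*_g.$$
At gate $L$, only type 0 accepts, and only the action $a^*_L$. An accepted attempt passes with probability $1-\gamma$. Every other attempt ends in abandonment.

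Consider any actions at the first $g<L$ gates. All $L-1-g$ types with $j>g$ accept them. Exactly one type with $j\le g$ does, namely the index of the last wrong action, or 0 if there is none. This count does not depend on the key. Hence neither does the law of a user's responses before her attempt at $q_L$. That attempt fails unless her $L$ attempts spell the key.

*Counting.* Playing the key earns at least $(1-\gamma)^{|\mathcal S|}/L$, so the optimal value $V^*$ is at least $2\varepsilon$. Given survival, feedback is deterministic and independent of the key. A deterministic policy therefore spells at most one word with its first $L$ attempts, and earns nothing unless that word is the key. So an $\varepsilon$-optimal randomized policy spells the key with probability at least $1/2$. A word drawn from the algorithm's output thus equals the key with probability at least $(1-\delta)/2\ge1/3$.

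Now run the algorithm in a world where every attempt at $q_L$ fails. The law of this run does not depend on the key. It can be coupled to agree with the true run until some user is served the key. It serves at most $N$ words and outputs one more. Averaging over a uniformly random key gives $(N+1)/|\mathcal A'|^L\ge1/3$. ∎

## References

[1] X. Wang, H. Xie, P. Wang, J.C.S. Lui, Optimizing recommendations under abandonment risks: Models and algorithms, Perform. Eval. 161 (2023) 102351.

[2] S. Schmit, R. Johari, Learning with abandonment, in: ICML, 2018.

[3] Z. Yang, X. Liu, L. Ying, Exploration, exploitation, and engagement in multi-armed bandits with abandonment, 2022, arXiv:2205.13566.

[4] O. Ben-Porat, L. Cohen, L. Leqi, Z.C. Lipton, Y. Mansour, Modeling attrition in recommender systems with departing bandits, in: AAAI, 2022.

[5] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor, RL for latent MDPs: Regret guarantees and a lower bound, in: NeurIPS, 2021.

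[6] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni, RL in latent MDPs is tractable: Online guarantees via off-policy evaluation, in: NeurIPS, 2024.

[7] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor, Tractable optimality in episodic latent MABs, in: NeurIPS, 2022.

[8] E. Brunskill, L. Li, Sample complexity of multi-task reinforcement learning, in: UAI, 2013.

[9] F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin, Near-optimal learning and planning in separated latent MDPs, in: COLT, 2024.

[10] C. Kausik, K. Tan, A. Tewari, Learning mixtures of Markov chains and MDPs, in: ICML, 2023.

[11] B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008).

[12] S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang, Learning hidden Markov models using conditional samples, in: COLT, 2023.

[13] A. Liu, A. Moitra, Model stealing for any low-rank language model, in: STOC, 2025.

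[14] B.G. Lindsay, Moment matrices: Applications in mixtures, Ann. Statist. 17 (1989).

[15] R.A. Vandermeulen, C.D. Scott, An operator theoretic approach to nonparametric mixture models, Ann. Statist. 47 (2019).

[16] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985).

[17] D.J. Aldous, The random walk construction of uniform spanning trees and uniform labelled trees, SIAM J. Discrete Math. 3 (1990).

[18] A. Broder, Generating random spanning trees, in: FOCS, 1989.

[19] D.B. Wilson, Generating random spanning trees more quickly than the cover time, in: STOC, 1996.
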